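\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mIs}{m^{\rm Is}}

\begin{document}

\title[Weak three-body couplings in finite-range Ising ferromagnets]{Weak ferromagnetic three-body couplings remove the phase transition of finite-range Ising ferromagnets}
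\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean-field Ising model with two- and three-body couplings $J$ and $K$ has, in zero field, a first-order transition for every $K>0$. We show that finite-range models behave differently. Take a periodic finite-range Ising ferromagnet with connected pair graph, in any dimension, and add periodic finite-range ferromagnetic three-body couplings of strength $K$ that involve every site. There is $K_0>0$ such that for $0<K<K_0$ and \emph{all} $J\ge0$, truncated correlations decay exponentially, the pressure is infinitely differentiable, and there is exactly one periodic Gibbs measure. If every interacting triple is a triangle of the pair graph, there is exactly one Gibbs measure. For such $K$ the magnetization on tori satisfies a Berry--Esseen bound of optimal order. For $J$ bounded away from zero and $K$ small, its mean is comparable to that of the Ising model in the field $h=K$. The mean-field transition returns, in an explicit model in dimension $d\ge2$, when $K$ is fixed and the number of interacting neighbours is large.

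\medskip\noindent{\bf Mathematics Subject Classifications (2020)}: 82B20, 82B26, 82B27, 60K35, 60F05.

\noindent{\bf Keywords:} cubic Ising model, absence of phase transition, random currents, correlation inequalities, critical exponents, Berry--Esseen bound.
\end{abstract}

\section{Introduction}

The cubic mean-field model gives $\sigma\in\{-1,1\}^n$ the weight $\exp\bigl(n(\frac J2m^2+\frac K3m^3)\bigr)$, where $m=\frac1n\sum_i\sigma_i$. Contucci, Mingione and Osabutey \cite{CMO} determined its phase diagram. For every $K>0$ the magnetization jumps from $0$ to a positive value at a coupling $J=\gamma(K)$, and the curve $\gamma$ runs into the Curie--Weiss critical point $(K,J)=(0,1)$. Along the line $J=1+\alpha K$, as $K\downarrow0$, the magnetization is of order $\sqrt K$, of order $K$, or zero, according as $\alpha>0$, $\alpha=0$ or $\alpha<0$. Eichelsbacher \cite{Ei} used Stein's method to obtain Berry--Esseen bounds and moderate deviations on and off $\gamma$, and studied the fluctuations along these lines. Further limit theorems, and the phase diagram with an external field, are in \cite{CR,CD}.

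The physical motivation comes from lattice systems, see \cite{SL} and the introduction of \cite{CMO}. So one would like to know whether this picture describes interactions of finite range. The aim of this paper is to show that near $K=0$ it does not, in any dimension and for any range.

\medskip
Let $(V,E)$ be a connected graph with graph distance $\dist$, and let $\cT$ be a family of three-element subsets of $V$, called \emph{triples}. Write $\sigma_A=\prod_{i\in A}\sigma_i$. Given positive weights $a_e$ and $b_T$, we consider the Hamiltonian
\begin{equation}\label{Ham}
H(\sigma)=-\sum_{e\in E}J_e\sigma_e-\sum_{T\in\cT}K_T\sigma_T,\qquad J_e=Ja_e,\quad K_T=Kb_T,
\end{equation}
with $J\ge0$ and $K>0$. There is no external field, and negative $K$ is covered by flipping all spins. For an integer $\Delta\ge2$ we call the system \emph{$\Delta$-homogeneous} if
\begin{itemize}
\item[(H1)] degrees and diameters of triples are at most $\Delta$, all weights lie in $[1/\Delta,\Delta]$, and every site belongs to a triple;
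\item[(H2)] for all $x,y\in V$, some automorphism of $(V,E,\cT,a,b)$ maps $x$ to a site within distance $\Delta$ of $y$.
\end{itemize}
A \emph{periodic model} is a system on $V=\Z^d\times\{1,\dots,N\}$ that is invariant under $\Z^d$ and satisfies (H1) for some $\Delta$. Its quotients by $\ell\Z^d$, the \emph{tori}, are $\Delta'$-homogeneous for a fixed $\Delta'$ and all large $\ell$. We only consider such $\ell$. Examples are the nearest-neighbour model on $\Z^d$ with any non-empty translation invariant family of triples of bounded diameter, the triangular lattice with its faces, and finite-range Kac versions of the cubic mean-field model.

Our main result, Theorem \ref{main}, gives $K_0=K_0(\Delta)>0$ such that for $0<K\le K_0$ truncated correlations in every finite $\Delta$-homogeneous system decay exponentially, uniformly in the volume and in $J\in[0,\infty)$. For periodic models and $0<K<K_0$ we deduce the following.
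\begin{itemize}
\item The pressure is $C^\infty$ and there is one periodic Gibbs measure. There is only one Gibbs measure if all triples are triangles of $(V,E)$ (Theorem \ref{unique}).
\item On tori the magnetization obeys a Berry--Esseen bound of order $n^{-1/2}$ and a moderate deviation principle, for every $J\ge 0$ (Theorem \ref{BE}).
\item For nearest-neighbour pair couplings on $\Z^d$, the magnetization along $J=J_c+\alpha K$ is of order $K^{1/15}$ if $d=2$ and $K^{1/3}$ if $d\ge5$, as $K\downarrow0$, whatever the slope $\alpha$ (Theorem \ref{exponent}).
\end{itemize}
Proposition \ref{cell} shows that the restriction to small $K$ is needed. We do not prove that the pressure is analytic. Without the triangle condition we do not exclude non-periodic Gibbs measures.

\medskip
The mechanism is familiar in physics: $K\sigma_i\sigma_j\sigma_k$ contains an effective field $K\la\sigma_j\sigma_k\ra\sigma_i$. In the unpolarized mean-field phase this field vanishes as $n\to\infty$, whereas at finite range it does not. The difficulty is that the statement includes the critical point and the whole coexistence line of the model with $K=0$. High and low temperature expansions do not reach the critical region.

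For pair interactions in a true field, absence of a transition is the theorem of Lee and Yang \cite{LY}, and decay of correlations follows from it \cite{LP}. The Lee--Yang property at all temperatures essentially characterizes pair interactions \cite{Ru}. Extensions to special multi-spin interactions, or to low temperatures, are given in \cite{LR,LRS}. For general ferromagnets, Lebowitz \cite{Le} derives uniqueness of the invariant state from differentiability of the pressure. This applies outside a null set of parameters, and so it cannot exclude a curve like $\gamma$. We know of no earlier result that covers all temperatures for weak three-body couplings, apart from one-dimensional or specially structured models.

The proof writes a truncated correlation as the weight of a connected object in a random current. If the magnetization $m$ is small, we follow one trail in this object. The triples increase its weight by a factor $e^{O(K)}$ per step, but the effective field kills it at a rate of order $K/m$. If $m$ is not small, we look at the whole object. A triple can then help it only where two distinct large clusters come close, and such places are rare. Several tools are borrowed. Random currents and their trails come from \cite{GHS,Ai,AF}. The idea of trading one coupling for another is from \cite{AG}, and we implement it with an inequality of Lebowitz \cite{Le}. The two-arm bound is a variant of the argument of Aizenman, Kesten and Newman \cite{AKN}, with a ghost field as in \cite{Hu}.

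\medskip
The paper is organized as follows. Section 2 collects the tools. Section 3 compares the cubic model with an Ising model in a field. In Section 4 we state and prove the main theorem. Section 5 treats Gibbs measures and critical exponents, and Section 6 the fluctuations of the magnetization. In Section 7 we recover the mean-field transition.

\section{Correlation inequalities, random currents and a two-arm bound}

\subsection{Correlation inequalities}
A \emph{ferromagnet} on a finite set $V$ is a family $\cA$ of subsets of $V$, called \emph{interactions}, with couplings $J_F\ge0$ for $F\in\cA$. Repetitions are allowed. We put $U=\sum_FJ_F\sigma_F$, $Z=2^{-|V|}\sum_\sigma e^{U}$ and $t_F=\tanh J_F$. Expectation and covariance under the Gibbs measure are $\la\cdot\ra$ and $\la\cdot\,;\cdot\ra$. For \eqref{Ham}, $\cA=E\cup\cT$.

Let $\sigma'$ be an independent system with couplings $|J_F'|\le J_F$. Ginibre's inequality \cite{Gi,Le} states that, for any sets $A_j$ and any choice of signs,
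\begin{equation}\label{Gin}
\E\prod_j(\sigma_{A_j}\pm\sigma'_{A_j})\ge0 .
\end{equation}
It contains Griffiths' inequalities: $\la\sigma_A\ra\ge0$, $\la\sigma_A;\sigma_B\ra\ge0$, and $\la\sigma_A\ra$ increases with every coupling. In particular $\la\sigma_F\ra\ge t_F$ for $F\in\cA$. For two copies of one system, expanding $\E(\sigma_A-\sigma_A')(\sigma_B+\sigma_B')(\sigma_F-\sigma_F')\ge0$ and using $\la\sigma_B\ra\le1$ gives, for arbitrary sets $A,B,F$,
\begin{equation}\label{Leb}
\la\sigma_F\ra\la\sigma_A;\sigma_B\ra\le\la\sigma_A;\sigma_{B\sd F}\ra+\la\sigma_A;\sigma_F\ra .
\end{equation}

\subsection{Random currents}
For $\eta\subset\cA$ let $t^\eta=\prod_{F\in\eta}t_F$, and let the \emph{boundary} $\partial\eta$ be the set of sites lying in an odd number of members of $\eta$. For $\cB\subset\cA$ put $\hat Z(\cB)=\sum_{\eta\subset\cB,\,\partial\eta=\emptyset}t^\eta$. Then $Z=\hat Z(\cA)\prod_F\cosh J_F$. If $\la\cdot\ra_\cB$ refers to the system in which only $\cB$ is kept,
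\begin{equation}\label{HT}
\sum_{\eta\subset\cB,\ \partial\eta=X}t^\eta=\hat Z(\cB)\la\sigma_X\ra_\cB\le\hat Z(\cB),\qquad
1\le\frac{\hat Z(\cB)}{\hat Z(\cB\setminus\{F\})}\le1+t_F .
\end{equation}
A \emph{configuration} $(\eta_1,\eta_2,\xi)$ consists of three subsets of $\cA$. Its weight is
$$w=t^{\eta_1}t^{\eta_2}\prod_{F\in\xi}\sinh^2J_F .$$
The configurations with $\partial\eta_1=X_1$ and $\partial\eta_2=X_2$ have total weight $Z^2\la\sigma_{X_1}\ra\la\sigma_{X_2}\ra$. Let $\mu^X$ be the measure $w/Z^2$ on those with $\partial\eta_1=X$ and $\partial\eta_2=\emptyset$. Its mass is $\la\sigma_X\ra\le1$. Given $\eta_1$ and $\eta_2$, the set $\xi$ contains each $F$ independently with probability $t_F^2$.

The members of $\omega=\eta_1\cup\eta_2\cup\xi$ are \emph{open}. A set $D\subset V$ is \emph{even} for $\omega$ if $|D\cap F|$ is even for all $F\in\omega$. A set $A$ is \emph{loose} if $|A\cap D|$ is odd for some such $D$. By linear algebra over $\Z/2\Z$, $A$ is loose if and only if it is not the boundary of a subset of $\omega$. The next statement is the switching lemma \cite{GHS,Ai}.

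\begin{lemma}\label{switch}
$\la\sigma_A;\sigma_B\ra=\mu^{A\sd B}(A\text{ is loose})$ and $\la\sigma_A\ra^2=\mu^\emptyset(A\text{ is not loose})$.
\end{lemma}

\begin{proof}
Fix $\omega$, $\eta=\eta_1\sd\eta_2$ and $\eta_2\subset\omega$, and sum $w$ over $\xi$. Each $F\in\eta$ contributes $t_F\cosh^2J_F$ and each $F\in\omega\setminus\eta$ contributes $\sinh^2J_F$, whatever $\eta_2$ is. The number of $\eta_2\subset\omega$ with boundary $A$ is zero if $A$ is loose. Otherwise it equals the number with empty boundary. Hence $\la\sigma_A\ra\la\sigma_B\ra=\mu^{A\sd B}(A\text{ is not loose})$, which gives both claims.
\end{proof}

\subsection{A two-arm bound}
Let $(V,E)$ be a finite graph with degrees at most $\Delta$. Fix $\eta\subset E$, $Q\subset V$ and $x\in V$. Let $\xi$ contain each edge $e$ independently with probability $p_e\ge p>0$. \emph{Clusters} are the components of $(V,\eta\cup\xi)$. A cluster is \emph{big} if it meets $Q$ or has at least $L$ sites. Let $\cC$ be the cluster of $x$, and let $\Theta$ be the number of edges joining $\cC$ to big clusters other than $\cC$.

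\begin{lemma}\label{twoarm}
Let $\tau>0$, $c_\tau=p^2\tau^2/(64\Delta)$ and $L\ge1/c_\tau$. Then for all $s\ge1$,
$$\PP\bigl(|\cC|=s,\ \cC\cap Q=\emptyset,\ \Theta\ge\tau s\bigr)\le12e^{-c_\tau s}.$$
\end{lemma}

\begin{proof}
Enlarge $Q$ to $Q'$ by adding each site independently with probability $1-e^{-1/L}$. Let $\Theta'$ count the edges from $\cC$ to other clusters that meet $Q'$. Fix $\xi$ in the event of the lemma. Then $\cC\cap Q'=\emptyset$ with probability $e^{-s/L}$. Independently of this, each other big cluster meets $Q'$ with probability at least $1/2$. So with probability at least $1/3$, a quarter or more of the $\Theta$ edges are counted in $\Theta'$. It therefore suffices to show, for every fixed $Q'$,
\begin{equation}\label{ghost}
\PP\bigl(|\cC|=s,\ \cC\cap Q'=\emptyset,\ \Theta'\ge\tau s/4\bigr)\le4e^{-2c_\tau s}.
\end{equation}
Explore $\cC$ by revealing, one at a time, the variables $1_{\{e\in\xi\}}$ of the edges that meet it. The partial sums of $1_{\{e\in\xi\}}-p_e$ form a martingale. Let $X$ be its final value. In a second exploration, first reveal all edges that meet the clusters of the sites of $Q'$, and then explore $\cC$. The corresponding sums over the edges newly revealed in the second stage form another martingale, with final value $X'$.

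On the event in \eqref{ghost} both martingales have at most $\Delta s$ steps. The second omits exactly the $\Theta'$ edges, none of which is in $\xi$. Thus $X'-X\ge p\tau s/4$, and one of $|X|,|X'|$ is at least $p\tau s/8$. The maximal Azuma--Hoeffding inequality bounds each of these two possibilities by $2\exp(-p^2\tau^2s/(32\Delta))$.
\end{proof}

\section{Comparison with the Ising model in a field}

In this section the system is finite and satisfies (H1), and $J\ge J_*$ for a fixed $J_*>0$. Positive constants $c,C$ depend only on $\Delta$ and $J_*$, and $K$ is small in terms of these. Put
$$g=\tanh(J_*/2\Delta),\qquad G=g^{-2\Delta}.$$
For each triple $T$ fix a tree in $(V,E)$ that contains $T$ and has at most $2\Delta$ edges. Its edge set is $\Pi_T$ and its vertex set is $V_T$. Define
\begin{align*}
\Phi_T&=K_T\Bigl(-\frac12\sigma_T+\frac1{6G}\sum_{i\in T}\sigma_i+\sum_{\{i,j\}\subset T}\sigma_i\sigma_j-(3G+1)\sum_{e\in\Pi_T}\sigma_e\Bigr),\\
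\Psi_T&=K_T\Bigl(-\sigma_T+G\sum_{i\in T}\sigma_i+G\sum_{e\in\Pi_T}\sigma_e\Bigr).
\end{align*}

\begin{lemma}\label{trade}
In any ferromagnet on $V$ in which the edges of $\Pi_T$ have couplings at least $J_*/2\Delta$, we have $\la\sigma_A;\Phi_T\ra\le0\le\la\sigma_A;\Psi_T\ra$ for all $A$.
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{e\in\Pi_T}\la\sigma_A;\sigma_e\ra$ and $T=\{i,j,k\}$. Apply \eqref{Leb} successively to the edges of the path from $i$ to $j$ in $\Pi_T$. Since $\la\sigma_e\ra\ge g$, we get $\la\sigma_A;\sigma_B\ra\le G(\la\sigma_A;\sigma_{B\sd\{i,j\}}\ra+\Sigma)$. The choices $B=\{i,j\}$, $B=\{k\}$ and $B=T$ give
\begin{gather*}
\la\sigma_A;\sigma_i\sigma_j\ra\le G\Sigma,\qquad
\la\sigma_A;\sigma_k\ra\le G(\la\sigma_A;\sigma_T\ra+\Sigma),\\
\la\sigma_A;\sigma_T\ra\le G(\la\sigma_A;\sigma_k\ra+\Sigma).
\end{gather*}
Insert these into the definitions.
\end{proof}

Write $U_{J,K}=-H$. The \emph{reference model} is $U'=U_{J,K/2}+\sum_T\Phi_T$. We mark its quantities with a prime. It has no three-body terms. Its family $\cA'$ consists of
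\begin{itemize}
\item the edges $e\in E$, with couplings $J_e'\in[J_e-CK,J_e]$;
\item for each triple $T$, three \emph{chords} $\{i,j\}\subset T$ with coupling $K_T$, regarded as new interactions even if they are parallel to edges;
\item a field $h_i\in[cK,CK]$ at each site, which we split into $M$ equal one-point interactions, the \emph{field terms}.
\end{itemize}
Here $M=M(\Delta)$ exceeds the total number of edges, triples and chords at any site.

\begin{lemma}\label{reference}
{\rm(a)} $\la\sigma_A\ra'\le\la\sigma_A\ra_{J,K/2}$ for all $A$.

{\rm(b)} For every $\cF\subset E$, with the left side taken at $(J,K)$,
$$\frac{\hat Z(\cA\setminus\cF)}{\hat Z(\cA)}\le e^{CK|\cF|}\,\frac{\hat Z'(\cA'\setminus\cF)}{\hat Z'(\cA')}.$$
\end{lemma}

\begin{proof}
(a) For $\lambda\in[0,1]$ the system $U_{J,K/2}+\lambda\sum_T\Phi_T$ is a ferromagnet with edge couplings at least $J_*/2\Delta$. By Lemma \ref{trade}, $\la\sigma_A\ra$ decreases in $\lambda$.

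(b) For a system $U$, let $r(U)$ be the partition function with the edges of $\cF$ deleted, divided by the full partition function. If $\la\cdot\ra_{U,\lambda}$ refers to $U$ with the couplings on $\cF$ multiplied by $\lambda$, then
$$\log r(U)=-\int_0^1\sum_{e\in\cF}J_e(U)\la\sigma_e\ra_{U,\lambda}\,d\lambda .$$
Let $U''=U_{J,K/2}+\sum_{T:\,\Pi_T\cap\cF=\emptyset}\Phi_T$. It has the same couplings on $\cF$ as $U_{J,K}$. Griffiths' inequality and the argument for (a) give $\la\sigma_e\ra_{U'',\lambda}\le\la\sigma_e\ra_{U_{J,K},\lambda}$. Hence $r(U_{J,K})\le r(U'')$. The systems $U''$ and $U'$ differ in at most $C|\cF|$ couplings, each by at most $CK$, so $r(U'')\le e^{CK|\cF|}r(U')$. Finally, the two ratios in (b) are $r(U_{J,K})\prod_{\cF}\cosh J_e$ and $r(U')\prod_\cF\cosh J_e'$, and $\cosh J_e\le e^{CK}\cosh J_e'$.
\end{proof}

Let $\mIs_x(J,h)$ be the mean of $\sigma_x$ in the Ising model with couplings $Ja_e$, no triples and constant field $h$.

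\begin{theorem}[The three-body coupling acts as a field]\label{field}
Assume {\rm(H1)} and let $J_*>0$. There are $K_1,c,C>0$, depending only on $\Delta$ and $J_*$, such that for all $J\ge J_*$, $0<K\le K_1$ and $x\in V$,
$$c\,\mIs_x(J,K)\le\la\sigma_x\ra_{J,K}\le C\,\mIs_x(J,K).$$
\end{theorem}

\begin{proof}
Lemma \ref{reference}(a), the same interpolation with $U_{J,K}+\lambda\sum_T\Psi_T$, and Griffiths' inequality give
$$\mIs_x(J-CK,cK)\le\la\sigma_x\ra_{J,K}\le\mIs_x(J+CK,CK).$$
For the Ising model in a field $h\ge0$, the GHS inequality \cite{GHS} reads $\la\sigma_x;\sigma_i\sigma_j\ra\le\la\sigma_i\ra\la\sigma_x;\sigma_j\ra+\la\sigma_j\ra\la\sigma_x;\sigma_i\ra$. It implies that $\partial_J\mIs_x\le\Delta^2\partial_h\mIs_x$ and that $\mIs_x$ is concave in $h$. Therefore, for $\delta\ge0$ and $\lambda\ge1$,
\begin{equation}\label{GHS}
\mIs_x(J+\delta,h)\le\mIs_x(J,h+\Delta^2\delta),\qquad\mIs_x(J,\lambda h)\le\lambda\,\mIs_x(J,h).
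\end{equation}
By \eqref{GHS} and monotonicity, both bounds above are within constant factors of $\mIs_x(J,K)$.
\end{proof}

\section{Exponential decay of correlations at all temperatures}

\begin{theorem}[Uniform decay of correlations]\label{main}
For every $\Delta$ there are $K_0,c>0$ with the following property. In every finite $\Delta$-homogeneous system, for all $J\ge0$, all $0<K\le K_0$ and all non-empty $A,B\subset V$,
\begin{equation}\label{decay}
0\le\la\sigma_A;\sigma_B\ra\le K^{-3(|A|+|B|)}\exp\bigl(-cK^2\dist(A,B)\bigr).
\end{equation}
\end{theorem}

In this section constants depend only on $\Delta$, and $K$ is small in terms of $\Delta$. Fix $J_0=1/(6M\Delta)$ and use Section 3 with $J_*=J_0$.

Three lemmas bound $\la\sigma_x;\sigma_y\ra$ for $x\ne y$ and $J\ge J_0$. We write $\mu^{xy}=\mu^{\{x,y\}}$. By Lemma \ref{switch},
\begin{equation}\label{start}
\la\sigma_x;\sigma_y\ra=\mu^{xy}(\text{some set }D\ni x\text{ is even for }\omega).
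\end{equation}
Let $D$ be even for a family $\omega'\subset E\cup\cT$. Every member of $\omega'$ that meets $D$ does so in exactly two sites, and these pairs form a graph on $D$. We call $D$ \emph{connected} for $\omega'$ if this graph is connected. Each component of the graph is again even. If $\omega'\supset\eta_1$, then $|D\cap\partial\eta_1|$ is even, so $x\in D$ forces $y\in D$.

\subsection{Low temperature}

\begin{lemma}\label{low}
There is $J_1\ge J_0$ such that $\la\sigma_x;\sigma_y\ra\le e^{-cK^2\dist(x,y)}$ for $J\ge J_1$.
\end{lemma}

\begin{proof}
Fix $\eta_1$ and $\eta_2$. Let $\mathfrak D$ be the family of sets $D\ni x$ that are even and connected for $\eta_1$. They all have $|D|\ge\dist(x,y)/\Delta$. Let $k(D)$ be the number of triples of $\eta_1$ that meet $D$. We claim that
\begin{equation}\label{Kraft}
\sum_{D\in\mathfrak D}2^{-k(D)}\le1 .
\end{equation}
Grow a random set from $\{x\}$. As long as some $F\in\eta_1$ meets the current set in exactly one site, take the first such $F$ in a fixed order and add a uniformly chosen other site of $F$. With probability at least $2^{-k(D)}$ all added sites lie in $D$. In that case the final set is $D$, by connectedness. This proves \eqref{Kraft}.

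Suppose that $D_0\ni x$ is even for $\omega$. Let $D\in\mathfrak D$ be the component of $x$ in $D_0$ for $\eta_1$. No open triple $T$ that meets $D$ can have $\Pi_T\subset\xi$, since $D_0$ would then contain all three sites of $T$.

For fixed $D$ we bound the $\xi$-probability of this restriction in two ways. Any family of triples contains a fraction at least $c$ whose trees $\Pi_T$ are pairwise disjoint. Using the triples of $\eta_1$, the probability is at most $(2\Delta\cosh^{-2}(J/\Delta))^{ck(D)}$. This is at most $4^{-k(D)}$ if $J_1$ is large. Next use all triples that meet $D$. There are at least $|D|/3$ of them, and each satisfies $\{T\}\cup\Pi_T\subset\xi$ with probability at least $cK^2$. This gives the bound $e^{-cK^2|D|}$. Take the geometric mean of the two bounds, sum over $D$ with \eqref{Kraft}, and use \eqref{start}.
\end{proof}

\subsection{Small magnetization}

\begin{lemma}\label{small}
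There is $\varepsilon=\varepsilon(\Delta)>0$ such that, if $J\ge J_0$ and $\max_i\la\sigma_i\ra_{J,K/2}\le\varepsilon$, then
$$\la\sigma_x;\sigma_y\ra_{J,K}\le CK^{-2}e^{-K\dist(x,y)/\Delta}.$$
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\varepsilon$.

\smallskip\noindent{\bf Step 1: a bound by trails.}
Order $\cA$ so that edges precede triples. A \emph{trail} of length $\ell$ is a sequence $\Gamma=(i_0,F_1,i_1,\dots,F_\ell,i_\ell)$ with $i_0=x$, in which $i_{k-1}$ and $i_k$ are distinct sites of $F_k$. Step $k$ \emph{tests} all $F\ni i_{k-1}$ with $F\le F_k$. We require that no $F_k$ is tested at an earlier step. Let $\bar\Gamma$ be the set of tested interactions, so $|\bar\Gamma|\le C\ell$, and put $t^\Gamma=\prod_kt_{F_k}$.

Take a configuration in the event of \eqref{start}, with an even set $D\ni x$. From $i_{k-1}\ne y$, let $F_k$ be the least unused member of $\eta_1$ that contains $i_{k-1}$, and move to the other site of $F_k\cap D$. Such an $F_k$ exists, because $x$ and $y$ are the only sites of odd degree in the multigraph that $\eta_1$ induces on $D$. We obtain a trail ending at $y$ with $\eta_1\cap\bar\Gamma=\{F_1,\dots,F_\ell\}$. Summing over the rest of $\eta_1$ with \eqref{HT},
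\begin{equation}\label{trails}
\la\sigma_x;\sigma_y\ra\le\sum_{\Gamma:\,x\to y}t^\Gamma\,\frac{\hat Z(\cA\setminus\bar\Gamma)}{\hat Z(\cA)} .
\end{equation}

\smallskip\noindent{\bf Step 2: passage to the reference model.}
Define trails of edges and chords in the same way. The edges keep their order and precede the chords, which are ordered compatibly with their triples. In addition, step $k$ tests the first untested field term at $i_{k-1}$. By the choice of $M$ these terms never run out. For such a trail $\Gamma'$ put
$$\rho(\Gamma')=(t')^{\Gamma'}\,\hat Z'(\cA'\setminus\bar\Gamma')/\hat Z'(\cA').$$
Map $\Gamma$ to $\Gamma'$ by replacing each triple $F_k$ by its chord $\{i_{k-1},i_k\}$. The result is a trail: if a step of $\Gamma'$ tests a chord of $T$, the same step of $\Gamma$ tests $T$. The map is injective, and both trails test the same set $\cF$ of edges. We have $t^\Gamma\le e^{CK\ell}(t')^{\Gamma'}$. By \eqref{HT},
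$$\hat Z(\cA\setminus\bar\Gamma)\le\hat Z(\cA\setminus\cF),\qquad\hat Z'(\cA'\setminus\cF)\le e^{CK\ell}\hat Z'(\cA'\setminus\bar\Gamma').$$
So Lemma \ref{reference}(b) and \eqref{trails} give
\begin{equation}\label{loss}
\la\sigma_x;\sigma_y\ra\le\sum_{\ell\ge\dist(x,y)/\Delta}e^{C_1K\ell}u_\ell,\qquad u_\ell=\sum_{|\Gamma'|=\ell}\rho(\Gamma').
\end{equation}
The last sum is over all reference trails of length $\ell$ from $x$.

\smallskip\noindent{\bf Step 3: the field kills the trail.}
Let
$$v_\ell=\sum_{|\Gamma'|=\ell}\rho(\Gamma')\,\la\sigma_{i_\ell}\ra'_{\cA'\setminus\bar\Gamma'} .$$
Lemma \ref{reference}(a) and Griffiths' inequality give $v_\ell\le\varepsilon u_\ell$. Fix $\Gamma'$, put $\cB=\cA'\setminus\bar\Gamma'$, and let $f$ be the first untested field term at $i_\ell$. Expand $\hat Z'(\cB)\la\sigma_{i_\ell}\ra'_\cB$ as a sum over $\eta\subset\cB$ with $\partial\eta=\{i_\ell\}$. The terms with $f\in\eta$ contribute $t_f'\hat Z'(\cB\setminus\{f\})\ge c_1K\hat Z'(\cB)$. Among the other terms, keep those in which $\eta$ contains an edge or chord at $i_\ell$, and sort them by the least one. This produces exactly the contributions to $v_{\ell+1}$ of the one-step extensions of $\Gamma'$. Hence
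$$v_\ell\ge c_1Ku_\ell+v_{\ell+1}\ge(c_1K/\varepsilon)\,v_\ell+v_{\ell+1}.$$
Since $v_0\le1$, it follows that $v_\ell\le e^{-c_1K\ell/\varepsilon}$ and $u_\ell\le(c_1K)^{-1}e^{-c_1K\ell/\varepsilon}$. Choose $\varepsilon=c_1/(C_1+1)$ and sum \eqref{loss}.
\end{proof}

\subsection{Magnetization bounded from below}

\begin{lemma}\label{large}
Let $J_1$ and $\varepsilon$ be as above. If $J_0\le J\le J_1$ and $\max_i\la\sigma_i\ra_{J,K/2}>\varepsilon$, then
$$\la\sigma_x;\sigma_y\ra_{J,K}\le CK^{-1}e^{-cK\dist(x,y)}.$$
\end{lemma}

\begin{proof}
\emph{Clusters} are now the components of $(V,\omega\cap E)$. A cluster is \emph{big} if it meets an open triple or has at least $L$ sites. The parameters $L$ and $\theta\in(0,1]$ are chosen in Step 5. Only constants written $C_L$ depend on $L$, and none depends on $\theta$.

Let $\cC$ be the cluster of $x$, and let $\Theta$ be the number of edges from $\cC$ to other big clusters. Let $\cE_s$ be the event that $|\cC|=s$ and $\cC$ meets no open triple. The subscript $V\setminus\Lambda$ refers to the system of the interactions contained in $V\setminus\Lambda$, and $R(\Lambda)=Z_{V\setminus\Lambda}/Z$. In Steps 1--3 we prove
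\begin{equation}\label{key}
\la\sigma_x;\sigma_y\ra\le\sum_{s\ge\dist(x,y)}e^{C_LK^2s}\int_{\cE_s}\bigl(e^{C_2\theta Ks}+e^{C_2K\Theta/\theta}\bigr)\,d\mu^{xy},
\end{equation}
provided $K$ is small in terms of $L$.

\smallskip\noindent{\bf Step 1: summing out the exterior.}
In \eqref{start} we may take $D$ connected for $\omega$. We use a union bound over $D$. Let $\cS_0$ be the set of open triples that meet $D$, and put
$$\Lambda=D\cup\bigcup_{T\in\cS_0}V_T .$$
Let $\cS\supset\cS_0$ be the set of open triples that meet $\Lambda$. The \emph{inner state} $\iota$ consists of $D$ and the restriction of the configuration to the interactions that meet $\Lambda$. Given $\iota$, the remaining parts of $\eta_1$ and $\eta_2$ have prescribed boundaries $Y_1,Y_2\subset V\setminus\Lambda$. Put $Y=Y_1\sd Y_2$. The remaining configurations have total weight
$$Z_{V\setminus\Lambda}^2\la\sigma_{Y_1}\ra_{V\setminus\Lambda}\la\sigma_{Y_2}\ra_{V\setminus\Lambda}\le Z_{V\setminus\Lambda}^2\la\sigma_Y\ra_{V\setminus\Lambda}.$$
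Thus
\begin{equation}\label{inner}
\la\sigma_x;\sigma_y\ra\le\sum_\iota w(\iota)R(\Lambda)^2\la\sigma_Y\ra_{V\setminus\Lambda}.
\end{equation}

\smallskip\noindent{\bf Step 2: an isolated triple needs a big cluster.}
Let $\eta$ be the inner part of $\eta_1\sd\eta_2$, so that $\partial\eta=\{x,y\}\cup Y$. Let $\cS'=\cS\cap\eta$. Call $T\in\cS'$ \emph{isolated} if its distance from every other member of $\cS$ exceeds $r=L+10\Delta$. Let $\cI$ be the set of isolated triples. Every member of $\cS\setminus\cS_0$ is within distance $2\Delta$ of a member of $\cS_0$, so $\cI\subset\cS_0$.

For a triple $T$ with $V_T\subset\Lambda$, let $O_T$ be the set of sites outside $\Lambda$ adjacent to $V_T$. We claim that for $T\in\cI$
\begin{equation}\label{parity}
|Y\cap O_T|\text{ is odd},\qquad\dist(O_T,Y\setminus O_T)>L .
\end{equation}
Let $W=(V_T\setminus D)\cup O_T$. Then $Y\cap O_T=W\cap\partial\eta$, and its cardinality has the parity of $\sum_{F\in\eta}|F\cap W|$. The triple $T$ contributes $|T\setminus D|=1$. The other triples of $\eta$ are too far away to contribute. An edge of $\eta$ that meets $W$ cannot meet $D$, because $D$ is even. It meets $\Lambda$, and near $T$ the set $\Lambda\setminus D$ coincides with $V_T\setminus D$. So both of its ends lie in $W$. This proves the first claim.

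A site of $Y$ lies outside $\Lambda$ and belongs to a member of $\eta$. If this is a triple, it is a member of $\cS$ other than $T$. If it is an edge, its other end lies in $V_{T'}$ for some $T'\in\cS_0$. Hence each site of $Y\setminus O_T$ is within distance $2\Delta+1$ of a member of $\cS\setminus\{T\}$. This proves the second claim.

Given a configuration on $V\setminus\Lambda$, call $T$ \emph{exposed} if some site of $O_T$ lies in a big cluster. Suppose that $T\in\cI$ is not exposed. Then the union of the clusters of the sites of $O_T$ is even. By \eqref{parity} it meets $Y$ in an odd number of sites, so $Y$ is loose. Lemma \ref{switch} and the inequality $a\le\lambda+a^2/\lambda$ for $\lambda>0$ now give
\begin{equation}\label{exposed}
\la\sigma_Y\ra_{V\setminus\Lambda}\le\theta^{|\cI|}+\theta^{-|\cI|}\mu^\emptyset_{V\setminus\Lambda}(\text{all }T\in\cI\text{ are exposed}).
\end{equation}

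\smallskip\noindent{\bf Step 3: replacing triples by paths.}
For $T\in\cS_0$ let $\pi_T\subset\Pi_T$ be the path between the two sites of $T\cap D$. From $\iota$ we construct a configuration $\zeta=(\eta_1^*,\eta_2^*,\xi^*)$ on the edges inside $\Lambda$. The set $\eta_j^*$ is the sum modulo $2$ of the edges of $\eta_j$ inside $D$ and the paths $\pi_T$ with $T\in\cS_0\cap\eta_j$. The set $\xi^*$ is the union of the edges of $\xi$ inside $D$ and all $\Pi_T$ with $T\in\cS_0$. Then
\begin{equation}\label{zeta}
\partial\eta_1^*=\{x,y\},\qquad\partial\eta_2^*=\emptyset,\qquad\eta_1^*\cup\eta_2^*\cup\xi^*\text{ connects }\Lambda .
\end{equation}

Consider an edge that meets $\Lambda$ but not $\bigcup_{T\in\cS}V_T$. If it lies inside $\Lambda$, it has the same state in $\iota$ and $\zeta$. Otherwise it leaves $D$ and is not open. Also, $D$ and $\Lambda$ agree outside $\bigcup_{T\in\cS}V_T$. So at most $C^{|\cS|}$ inner states correspond to given $(\Lambda,\zeta,\cS,\cS')$. Since $J_0\le J\le J_1$, the weight of each edge lies between two constants. A triple has weight at most $CK$ if it is in $\cS'$, and at most $CK^2$ if it is in $\cS\setminus\cS'$. These inner states therefore have total weight at most
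\begin{equation}\label{count}
w(\zeta)\,(CK)^{|\cS'|}(CK^2)^{|\cS\setminus\cS'|}.
\end{equation}

Fix $(\Lambda,\zeta)$ with $|\Lambda|=s$. At most $Cs$ triples meet $\Lambda$. Split $\cS\setminus\cI$ into the connected classes of the relation of being within distance $r$. A class with one element lies in $\cS\setminus\cS'$. A given triple lies in at most $C_L^j$ possible classes with $j$ elements. So the factors in \eqref{count} that belong to $\cS\setminus\cI$ sum to at most
$$\exp\Bigl(Cs\Bigl(K^2+\sum_{j\ge2}(C_LK)^j\Bigr)\Bigr)\le e^{C_LK^2s}.$$
Next multiply \eqref{exposed} by $(CK)^{|\cI|}$ and sum over $\cI$. The number of exposed triples is at most $C\Theta$, where $\Theta$ counts the edges from $\Lambda$ to big clusters in $V\setminus\Lambda$. So the sum is at most
$$e^{C_2\theta Ks}+\int e^{C_2K\Theta/\theta}\,d\mu^\emptyset_{V\setminus\Lambda}.$$

Finally, the pairs $(\Lambda,\zeta)$ with $|\Lambda|=s$ that satisfy \eqref{zeta} partition $\cE_s$, according to the cluster $\cC=\Lambda$ and the configuration inside it. Each part has $\mu^{xy}$-mass $w(\zeta)R(\Lambda)^2$. On it, the configuration on $V\setminus\Lambda$ has law $\mu^\emptyset_{V\setminus\Lambda}$. Since $s\ge\dist(x,y)$, inserting the last two bounds into \eqref{inner} proves \eqref{key}.

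\smallskip\noindent{\bf Step 4: the cost of avoiding triples.}
Griffiths' inequalities give $\la\sigma_i\ra\ge g^{\dist(i,j)}\la\sigma_j\ra$. By (H2), at $(J,K/2)$ every site has magnetization at least $g^\Delta\varepsilon$. Hence $\la\sigma_T\ra\ge g^{2\Delta}\varepsilon$ for every triple, and this persists when the three-body coupling ranges over $[K/2,K]$. On this interval, again by Griffiths' inequality,
$$\partial_K\log R(\Lambda)=\sum_{T\subset V\setminus\Lambda}b_T\la\sigma_T\ra_{V\setminus\Lambda}-\sum_{T}b_T\la\sigma_T\ra\le-\sum_{T\cap\Lambda\ne\emptyset}b_T\la\sigma_T\ra\le-c_2|\Lambda| .$$
Now $\mu^{xy}(\cE_s)=\sum_{\Lambda,\zeta}w(\zeta)R(\Lambda)^2$, and $w(\zeta)$ does not depend on $K$. Therefore
\begin{equation}\label{gain}
\mu^{xy}_{J,K}(\cE_s)\le e^{-c_2Ks}\mu^{xy}_{J,K/2}(\cE_s)\le e^{-c_2Ks}.
\end{equation}

\smallskip\noindent{\bf Step 5: conclusion.}
Choose $\theta$ with $C_2\theta\le c_2/4$. Put $\tau=\theta^2$ and $p=\tanh^2(J_0/\Delta)$, and take $L$ as in Lemma \ref{twoarm}. Condition on $\eta_1$, $\eta_2$ and $\xi\cap\cT$, and apply that lemma with $Q$ the union of the open triples. This gives $\mu^{xy}(\cE_s,\Theta\ge\tau s)\le12e^{-c_\tau s}$. We always have $\Theta\le\Delta s$ on $\cE_s$. By \eqref{gain}, the term of index $s$ in \eqref{key} is at most
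$$e^{C_LK^2s}\Bigl(2e^{-3c_2Ks/4}+12e^{(C_2\Delta K/\theta-c_\tau)s}\Bigr).$$
All parameters now depend only on $\Delta$. For small $K$ this is at most $14e^{-c_2Ks/2}$, and we sum over $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $A\cap B=\emptyset$, since covariances are at most $1$.

Let $J\le J_0$, so that all $t_F\le1/(6M)$ for small $K$. If $\partial\eta_1=A\cup B$ and $A$ is loose, then $\eta_1$ contains a chain of $\ell\ge\dist(A,B)/\Delta$ distinct, consecutively intersecting interactions from $A$ to $B$. Otherwise the components of $\eta_1$ that meet $A$ would have boundary $A$. There are at most $|A|(3M)^\ell$ chains of length $\ell$. By \eqref{HT}, each is contained in $\eta_1$ with mass at most $(6M)^{-\ell}$. Lemma \ref{switch} gives $\la\sigma_A;\sigma_B\ra\le2|A|\,2^{-\dist(A,B)/\Delta}$.

Let $J\ge J_0$. Lemmas \ref{low}, \ref{small} and \ref{large} cover all cases and give
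$$\la\sigma_x;\sigma_y\ra\le CK^{-2}e^{-cK^2\dist(x,y)}.$$
If $T=\{i,j,k\}$ is a triple, then $\la\sigma_i\ra\ge\la\sigma_T\ra\la\sigma_j\sigma_k\ra\ge cK$. Use \eqref{Leb} with one-point sets $F$ to remove the sites of $B$ one at a time, and then those of $A$. This yields
$$\la\sigma_A;\sigma_B\ra\le(C/K)^{|A|+|B|}\sum_{x\in A,\,y\in B}\la\sigma_x;\sigma_y\ra .$$
In both cases \eqref{decay} follows for $K_0$ small enough.
\end{proof}

\section{Gibbs measures, pressure and critical exponents}

We now fix a periodic model. Its torus has $n=N\ell^d$ sites, and the pressure is $p(J,K)=\lim_{\ell\to\infty}n^{-1}\log Z$. A Gibbs measure is \emph{periodic} if it is invariant under a subgroup of $\Z^d$ of finite index.

\begin{theorem}[Absence of a phase transition]\label{unique}
For every periodic model there is $K_0>0$ such that the following holds.

{\bf(1)} The pressure is $C^\infty$ on $\{J\ge0,\ 0<K<K_0\}$.

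{\bf(2)} For these parameters there is exactly one periodic Gibbs measure. It is the limit of the torus measures and satisfies \eqref{decay}.

{\bf(3)} If every pair contained in a triple is an edge, there is no other Gibbs measure.
\end{theorem}

We first turn Theorem \ref{main} into a bound on joint cumulants $\kappa$ by a standard argument.

\begin{lemma}\label{cumulant}
Let $A_1,\dots,A_k$ range over the sites, edges and triples of the torus. For $J\ge0$ and $0<K\le K_0$,
$$\sum_{A_1,\dots,A_k}|\kappa(\sigma_{A_1},\dots,\sigma_{A_k})|\le C^k(k!)^{d+2}\,n .$$
Here $C$ is independent of $k$, $\ell$ and $J$, and is bounded for $K$ in compact subsets of $(0,K_0]$.
\end{lemma}

\begin{proof}
Let $r\ge0$ be the least integer such that joining sets at distance at most $r$ connects $A_1,\dots,A_k$. If $r\ge1$, the sets split into two groups at distance at least $r$. Write $\kappa$ as a sum over partitions of products of moments. The absolute values of the coefficients sum to at most $2^kk!$. Factorizing each moment across the two groups turns the sum into zero. By \eqref{decay} it changes each moment by at most $C^ke^{-cr}$. Hence $|\kappa|\le C^kk!\,e^{-cr}$, and this is also true for $r=0$. Counting spanning trees, at most $nk^kC^k(r+1)^{dk}$ tuples have a given $r$. Finally, $\sum_r(r+1)^{dk}e^{-cr}\le C^k(k!)^d$.
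\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
By Lemma \ref{cumulant}, every partial derivative of $n^{-1}\log Z$ in $(J,K)$ is bounded locally uniformly, and uniformly in $\ell$. The Arzel\`a--Ascoli theorem gives (1).

For $J$ below a fixed $J_2>0$ and $K$ small, Dobrushin's criterion gives a unique Gibbs measure \cite[Chapter 6]{FV}. For $J\ge J_2$ we follow Lebowitz \cite{Le}. Let $\PP^+$ be the limit with plus boundary conditions, which is translation invariant. Let $\QQ$ be any Gibbs measure, and put $\delta(A)=\PP^+(\sigma_A)-\QQ(\sigma_A)$. Apply \eqref{Gin} in boxes, with plus boundary conditions for $\sigma$ and arbitrary ones for $\sigma'$, and pass to the limit. The factor $\sigma_A-\sigma_A'$ and the product $(\sigma_B+\sigma_B')(\sigma_F-\sigma_F')$ give
\begin{equation}\label{delta}
\delta(A)\ge0,\qquad\PP^+(\sigma_F)\,\delta(B)\le\delta(B\sd F)+\delta(F).
\end{equation}
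Let $\QQ$ be periodic. The average of its translates is a translation invariant Gibbs measure. Since $p$ is differentiable, all such measures have the same two-body and three-body energy densities \cite[Chapter 6]{FV}. As $\delta\ge0$, this forces $\delta(F)=0$ for all $F\in E\cup\cT$. For these $F$ we have $\PP^+(\sigma_F)>0$, so by \eqref{delta}, $\delta(B\sd F)=0$ implies $\delta(B)=0$. Every finite set $B$ is the boundary of a finite family of interactions, because $(V,E)$ is connected and $\cT\ne\emptyset$. Thus $\QQ=\PP^+$. Limit points of the torus measures are translation invariant Gibbs measures, and (2) follows.

Under the assumption of (3), for $J\ge J_2$ and $K$ small, $J_e\ge\sum_{T\supset e}K_T$ for every edge $e$. This implies the FKG lattice condition. Then all Gibbs measures lie stochastically between the translation invariant measures $\PP^-$ and $\PP^+$, which coincide by (2).
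\end{proof}

\begin{theorem}[Critical exponents]\label{exponent}
Consider a periodic model on $V=\Z^d$ with nearest-neighbour edges and $a_e=1$. Let $J_c$ be the critical coupling at $K=0$, and let $m^*(K,J)$ be the magnetization of the periodic Gibbs measure. For each $\alpha\in\mathbb R$, as $K\downarrow0$,
$$m^*(K,J_c+\alpha K)\asymp\begin{cases}K^{1/15},&d=2,\\ K^{1/3},&d\ge5,\end{cases}$$
where $\asymp$ means that the ratio stays between two positive constants.
\end{theorem}

\begin{proof}
Theorem \ref{field} and \eqref{GHS} on tori, followed by $\ell\to\infty$, give $m^*(K,J_c+\alpha K)\asymp\mIs_0(J_c,K)$. It is known that $\mIs_0(J_c,h)\asymp h^{1/15}$ for $d=2$ \cite{CGN}, and that $\mIs_0(J_c,h)\asymp h^{1/3}$ for $d\ge5$ \cite{AF}.
\end{proof}

Thus the three slope-dependent regimes of the mean-field model are absent even for $d\ge5$, where the pair model has mean-field exponents.

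\section{Berry--Esseen bound and moderate deviations}

On the torus of a periodic model, put $S_n=\sum_i\sigma_i$ and $W_n=(S_n-\E S_n)/\sqrt{\Var S_n}$. Let $\mathcal N$ be a standard normal random variable. Berry--Esseen bounds for pair interactions at high temperature can be found in \cite{GP}. The next theorem has no restriction on $J$.

\begin{theorem}[Fluctuations of the magnetization]\label{BE}
Let $J\ge0$ and $0<K<K_0$. Then $\Var S_n\asymp n$, and there is $C$, depending on the model, $J$ and $K$, such that
$$\sup_{z\in\mathbb R}|\PP(W_n\le z)-\PP(\mathcal N\le z)|\le C/\sqrt n .$$
If $1\ll\alpha_n\ll n^{1/(4d+6)}$, then $W_n/\alpha_n$ satisfies a large deviation principle with speed $\alpha_n^2$ and rate function $z^2/2$.
\end{theorem}

The order $n^{-1/2}$ cannot be improved, because $S_n$ is integer valued.

\begin{proof}
Choose at least $cn$ sites, no two of which share an interaction. Given the other spins, these are independent, with means bounded away from $\pm1$. Hence $\Var S_n\ge cn$, and the characteristic function $\varphi$ of $W_n$ satisfies
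\begin{equation}\label{char}
|\varphi(u)|\le e^{-cu^2}\qquad\text{for }|u|\le\sqrt{\Var S_n}.
\end{equation}
Lemma \ref{cumulant} gives $\Var S_n\le Cn$. It also shows that the cumulants of $W_n$ satisfy $|\kappa_k|\le(k!)^{d+2}(c\sqrt n)^{2-k}$ for $k\ge3$. By \cite[Theorem 1.1]{DE}, a bound $|\kappa_k|\le(k!)^{1+\beta}\Delta_n^{2-k}$ for standardized variables implies the stated principle for $1\ll\alpha_n\ll\Delta_n^{1/(1+2\beta)}$. This proves the last claim.

Let $n$ be large and let $r$ be an even integer in $[\log^2n,\log^2n+2]$. Put $P(z)=\sum_{k=2}^r\kappa_kz^k/k!$. For complex $|z|\le\sqrt r$ the cumulant bound gives $|P(z)-z^2/2|\le C|z|^3/\sqrt n$. By Cauchy's estimate, the Taylor coefficients $p_k$ of $e^{P}$ satisfy $|p_k|\le2e^{r/2}r^{-k/2}$. For $k\le r$ we have $p_k=\E W_n^k/k!$. So for real $|u|\le\sqrt r/4$,
$$|\varphi(u)-e^{P(iu)}|\le p_r|u|^r+\sum_{k\ge r}|p_k||u|^k\le6e^{r/2}(|u|/\sqrt r)^r\le24\,|u|\,2^{-r}.$$
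In the same range, $|e^{P(iu)}-e^{-u^2/2}|\le C|u|^3e^{-u^2/2}/\sqrt n$. Using \eqref{char} for larger $u$, we obtain
$$\int_{|u|\le\sqrt{\Var S_n}}\frac{|\varphi(u)-e^{-u^2/2}|}{|u|}\,du\le\frac C{\sqrt n}.$$
Esseen's smoothing inequality completes the proof.
\end{proof}

\section{Return of the mean-field transition}

We close with an example showing that $K_0$ must depend on $\Delta$. Let $d\ge2$, $N\ge2$ and $V=\Z^d\times\{1,\dots,N\}$. For nearest neighbours $u,v\in\Z^d$, let $B_{uv}$ be the set of the $2N$ sites above $u$ and $v$. Put
\begin{equation}\label{cellH}
H=-\sum_{\{u,v\}}\Bigl(\frac{J}{4dN}\sum_{e\subset B_{uv},\,|e|=2}\sigma_e+\frac{K}{4dN^2}\sum_{T\subset B_{uv},\,|T|=3}\sigma_T\Bigr).
\end{equation}
This is a periodic model whose triples are triangles. For fixed $N$ and small $K>0$, Theorem \ref{unique} gives a unique Gibbs measure for every $J\ge0$. The opposite order of limits is an application of the method of Koteck\'y and Shlosman \cite{KS}.

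\begin{proposition}\label{cell}
Fix $d\ge2$, $K>0$ and $\delta>0$. For all large $N$ there is a real $J$ with $|J-\gamma(K)|\le\delta$ at which \eqref{cellH} has more than one translation invariant Gibbs measure.
\end{proposition}

\begin{proof}
Let $I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$ and $f_J(m)=\frac J2m^2+\frac K3m^3$, and put
$$\psi_J(m,m')=\tfrac12\bigl(I(m)+I(m')\bigr)-f_J\bigl(\tfrac{m+m'}2\bigr).$$
Let $m_u$ be the average spin above $u$. By Stirling's formula, a profile $(m_u)$ on the torus has weight $\exp\bigl(-\frac Nd\sum_{\{u,v\}}\psi_J(m_u,m_v)+O(\ell^d\log N)\bigr)$. Since $I$ is strictly convex, $\psi_J$ is minimized only on the diagonal, at the minimizers of $I-f_J$. By \cite{CMO} these are $0$ and some $m_1>0$ for $J=\gamma(K)$. For $J<\gamma(K)$ the only minimizer is $0$, and for $J>\gamma(K)$ it is positive.

Take neighbourhoods $A_0$ of $0$ and $A_1$ of $m_1$ with disjoint closures. After decreasing $\delta$, there is $c>0$ such that $\psi_J\ge\min\psi_J+c$ outside $A_0^2\cup A_1^2$ whenever $|J-\gamma(K)|\le\delta$. We may require the same bound on $A_1^2$ for $J=\gamma(K)-\delta$, and on $A_0^2$ for $J=\gamma(K)+\delta$.

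A unit cube of $\Z^d$ has \emph{type} $i$ if $m_u\in A_i$ at all its corners. It is \emph{bad} if it has neither type. A bad cube contains a bond with $(m_u,m_v)\notin A_0^2\cup A_1^2$. For even $\ell$, the torus measure is reflection positive in the coordinate planes through sites of $\Z^d$, because only neighbouring cells interact. Reflecting a bond through all cubes produces a fixed fraction of all bonds. So the chessboard estimate \cite[Section 5]{Bi} shows that any $k$ given cubes are all bad with probability at most $(N^Ce^{-c'N})^k$. In the same way, the probability of type $0$ at $J=\gamma(K)-\delta$, and that of type $1$ at $J=\gamma(K)+\delta$, tend to $1$ as $N\to\infty$, uniformly in $\ell$.

Cubes that share a corner cannot have different types. By the Peierls argument \cite[Section 6]{Bi}, two given cubes therefore have types $0$ and $1$ with probability at most $1/20$, for large $N$ and uniformly in $\ell$ and $J$. By continuity, choose $J_\ell$ at which the two types are equally likely. Along a subsequence, $J_\ell\to J$ and the torus measures converge to a translation invariant Gibbs measure at $(J,K)$. Under this measure each type has probability at least $1/3$. Since $1/20<1/9$, the measure is not ergodic. Hence it is not the only translation invariant Gibbs measure.
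\end{proof}

\end{document}
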